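# Lower Bounds on the Number of Supported Solutions in Bi-Objective Fare Structure Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

The revenue-passenger model of Schiewe, Schöbel and Urban asks for fares that maximize both revenue and ridership, where each of $n$ demand groups travels only if the fare is within its willingness to pay. For affine distance tariffs, its Pareto front has $\mathcal O(n^2)$ points. We show how far this bound can be improved or extended if only the extreme supported points are wanted, i.e., the outcomes that are uniquely optimal for some subsidy per passenger.

For fixed origin-destination pairs with fixed paths, we prove a dichotomy for all fare strategies whose price vectors form a rational polyhedral cone. If the cone is closed under componentwise minimum and maximum, there are at most $n$ extreme supported points. Otherwise, there are $\Omega(n^2)$ in the worst case. Affine distance tariffs with rational distances fall into the second case as soon as three different distances occur.

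If the price per kilometer may decrease with the distance, the worst-case number is $2^{\Theta(n)}$. This holds already on a single line with $\mathcal O(n)$ equidistant stations, one origin and at most four groups per destination. For counting zone tariffs with given zones and non-decreasing prices, requiring subadditivity raises the worst case from $n$ to $2^{\Omega(\sqrt n)}$, using polynomially many zones. The numbers in these instances are large but have polynomially many bits.

**2012 ACM Subject Classification** Applied computing → Transportation

**Keywords and phrases** Public transport, fare structure design, bi-objective, supported solutions, lower bounds

## 1 Introduction

An operator who sets public transport fares has to weigh income against ridership. A natural way to do so is to give each passenger a monetary value $\lambda$, for example a subsidy paid by a transport authority, and to maximize the revenue plus $\lambda$ times the number of passengers. Since $\lambda$ is a matter of negotiation, planners would like a list of tariffs that contains an optimal one for every $\lambda$. Such a list needs one tariff for each *extreme supported* point of the Pareto front.

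Schiewe, Schöbel and Urban [14] introduced the revenue-passenger model for this trade-off. With $n$ demand groups, they compute the Pareto front in time $\mathcal O(n\log n)$ for flat tariffs and $\mathcal O(n^3)$ for affine distance tariffs. They show that the latter problem is tractable, with $\mathcal O(n^2)$ non-dominated points [14, Corollary 12]. They also observe that their algorithm benefits from having few different distances, and they suggest a specialized algorithm for zone tariffs as future work.

In this paper, we ask for which fare strategies the list of optimal tariffs is short. The size of the complete front does not answer this question, because it can be exponential while there are only two extreme supported points (Example 4). The answer turns out to depend on how the strategy couples the prices of different journeys.

**Related Literature.** Otto and Boysen [13] maximize the revenue of zone tariffs with counting and with cumulative pricing. Hoefer et al. [9] design zones on trees for a given non-decreasing and subadditive price function. These two conditions correspond to the no-elongation and no-stopover properties of [15], which are also treated in [16]. Cumulative pricing on a line is the setting of the highway problem [8]. Distance tariffs with a decreasing price per kilometer are used, for example, by the Swiss railways [19]. We are not aware of earlier lower bounds on the number of supported points in the revenue-passenger model.

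Exponentially many breakpoints are known for parametric linear programs [12, 7] and parametric minimum cuts [3]; see [11] for a recent overview. From this literature we take the idea of letting the optimum run through a counter as the parameter changes. The constructions do not carry over directly, because our feasible set is prescribed by the fare strategy and both objectives come from the same demand curves.

Our linear upper bound is an application of the lattice argument of Topkis [17], familiar from nested minimum cuts [6]. The last part of the proof of Theorem 11 is close to the theory of polyhedra with least elements and of polyhedral sublattices [4, 18]. That a tax can lower the prices of a multi-product monopolist is known as Edgeworth's taxation paradox [10]. A related effect appears in our instances.

**Contribution.** First, we prove that every fare strategy given by a fixed rational polyhedral cone has either at most $n$ or, in the worst case, $\Omega(n^2)$ extreme supported points, and we characterize the two cases. The first case holds exactly if raising the subsidy can never price out a demand group.

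Second, we obtain the following worst-case numbers of extreme supported points. Paths and zones are always given.

| Fare strategy | Worst case | Reference |
|---|---|---|
| flat | $n$ | Section 3 |
| affine distance, at most two different distances | at most $n$ | Corollary 12 |
| affine distance, at least three different rational distances | $\Theta(n^2)$ | Corollary 12 |
| degressive distance, $\mathcal O(n)$ different distances | $2^{\Theta(n)}$ | Corollary 15 |
| counting zones, non-decreasing prices | at most $n$ | Theorem 17 |
| counting zones, non-decreasing subadditive prices, $\mathcal O(n^{3/2})$ zones | $2^{\Omega(\sqrt n)}$ | Theorem 17 |
| cumulative pricing, fixed number $k\ge2$ of zones | $\Theta(n^k)$ | Theorem 18 |

Thus the quadratic bound of [14] cannot be lowered by discarding the unsupported points, and tractability is lost when affine tariffs are generalized to degressive ones. The lower bounds concern the size of the output and need no complexity assumption.

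## 2 Problem Formulation

Let a public transport network and a set $D$ of origin-destination (OD) pairs be given. Each OD pair travels along a fixed path, so a fare structure matters only through its price vector $\pi=(\pi_d)_{d\in D}$. We write $[k]:=\{1,\dots,k\}$ and denote the maximum norm by $\|\cdot\|$.

▶ **Definition 1** (Revenue-passenger model, after [14]). *A* fare strategy *is a rational polyhedral cone $C\subseteq\mathbb R^D_{\ge0}$ of admissible price vectors. A* demand *consists of $n$ groups $(d,w,t)$, at least one for each $d\in D$, with willingness to pay $w>0$ and size $t\in\mathbb N_{\ge1}$. Let $S(\pi)$ be the set of groups* attracted *by $\pi$, i.e., those with $\pi_d\le w$. The two objectives to be maximized over $C$ are*

$$\mathsf{rev}(\pi):=\sum_{(d,w,t)\in S(\pi)}t\,\pi_d\qquad\text{and}\qquad\mathsf{pass}(\pi):=\sum_{(d,w,t)\in S(\pi)}t .$$

The cone assumption is ours. It covers the flat tariffs of [14] and, for rational distances, the affine distance tariffs. Efficient solutions and non-dominated points are defined as usual [5].

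▶ **Definition 2** (Extreme supported point). *For $\lambda>0$, let $\Phi_\lambda:=\mathsf{rev}+\lambda\cdot\mathsf{pass}$. An objective vector is* extreme supported *if, for some $\lambda>0$, it is the objective vector of all maximizers of $\Phi_\lambda$ over $C$.*

Maximizers exist. Indeed, for each set $S$ of groups, maximizing the revenue from $S$ subject to attracting all of $S$ is a feasible and bounded linear program. Its solution is at least as good in both objectives as every $\pi$ with $S(\pi)=S$. Extreme supported points are non-dominated, and they are the points sought by the dichotomic weighted-sum method [1].

The standard counting argument extends [14, Corollary 12] to all fare strategies.

▶ **Lemma 3.** *There are at most $\sum_{i=0}^{\dim C}\binom ni\le2^n$ non-dominated points.*

**Proof.** Two efficient solutions that attract the same groups have the same number of passengers and hence the same revenue. So it suffices to count the sets $S(\pi)$. Choose one representative for each set. For small $\varepsilon>0$, the representatives lie in different open cells of the arrangement of the at most $n$ hyperplanes $\pi_d=w+\varepsilon$ in the linear hull of $C$. An arrangement of $n$ hyperplanes in $\mathbb R^q$ has at most $\sum_{i=0}^q\binom ni$ open cells [2]. ◀

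▶ **Example 4.** Let $C=\mathbb R^k_{\ge0}$, and let OD pair $j$ have two groups of size $2^j$ with willingness to pay 1 and 3. In an efficient solution, this OD pair contributes $2^j(2,2)$ or $2^j(3,1)$ to $(\mathsf{rev},\mathsf{pass})$. The $2^k$ sums are distinct and lie on a line of slope $-1$. All of them are non-dominated, but only two are extreme supported.

## 3 Flat Tariffs and Other Lattice Strategies

Let $\pi\wedge\pi'$ and $\pi\vee\pi'$ denote the componentwise minimum and maximum. We call $C$ a *lattice* if it is closed under both operations. This is the case whenever $C$ is described by inequalities $\alpha\pi_d\le\alpha'\pi_{d'}$ with $\alpha,\alpha'\ge0$. Examples are flat tariffs and tables of zone-to-zone prices.

▶ **Theorem 5.** *Let $C$ be a lattice. If $0<\lambda<\lambda'$ and $\pi,\pi'$ maximize $\Phi_\lambda,\Phi_{\lambda'}$, respectively, then $S(\pi)\subseteq S(\pi')$. In particular, there are at most $n$ extreme supported points.*

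**Proof.** Since $\Phi_\lambda$ is a sum of functions of single prices,

$$\Phi_\lambda(\pi\wedge\pi')+\Phi_\lambda(\pi\vee\pi')=\Phi_\lambda(\pi)+\Phi_\lambda(\pi').$$

The optimality of $\pi$ gives $\Phi_\lambda(\pi\wedge\pi')\ge\Phi_\lambda(\pi')$. With the optimality of $\pi'$, we obtain

$$0\ge\Phi_{\lambda'}(\pi\wedge\pi')-\Phi_{\lambda'}(\pi')\ge(\lambda'-\lambda)\big(\mathsf{pass}(\pi\wedge\pi')-\mathsf{pass}(\pi')\big).$$

Because $S(\pi\wedge\pi')=S(\pi)\cup S(\pi')$, this implies $S(\pi)\subseteq S(\pi')$.

Different extreme supported points belong to different values of $\lambda$ and have different attracted sets. These sets are non-empty since $\Phi_\lambda(0)>0$. They form a chain, so there are at most $n$ of them. ◀

Flat tariffs attain this bound. Take groups with willingness to pay $1,\dots,n$, the last of size $n$ and the others of size 1. The price $f\in[n]$ yields $\Phi_\lambda=(f+\lambda)(2n-f)$, so $f=i$ is the unique optimum for $\lambda=2(n-i)+\frac12$.

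## 4 A General Lower Bound

We construct instances in which the prices of $k$ OD pairs represent the digits of a number $Z$ in base $m$. The number of passengers will be almost linear in $Z$, and the revenue will be a concave parabola in $Z$. To achieve this, we need the fare strategy to transmit these $k$ prices to other OD pairs.

▶ **Definition 6** (Rigid family). *Let $k\ge2$ and $\Delta:=\{b\in\mathbb R^k_{\ge0}:\sum_jb_j\le1\}$. A* rigid family of order $k$ *consists of a set $B\subseteq D$, distinct* inputs *$a_1,\dots,a_k\in B$, and vectors $y,v^1,\dots,v^k\in\mathbb Z^D$ and $c\in\mathbb N_{\ge1}^D$ such that the following holds for $y(b):=y+\sum_jb_jv^j$.*

- **(R1)** *$y(b)\in C$ for all $b\in\Delta$. Moreover, $y_d\ge1$ if $d\in B$ or if $v^j_d\ne0$ for some $j$.*
- **(R2)** *For all $j$, we have $v^j_{a_j}>0$ and $v^j_d=0$ for $d\in B\setminus\{a_j\}$.*
- **(R3)** *If $b\in\Delta$ and $\pi\in C$ satisfy $\pi_d\le y(b)_d$ for all $d\in B$, then $\|y(b)-\pi\|\le c^\top(y(b)-\pi)$.*

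*The family is*

- chained *if there are an integer $\alpha\ge1$ and OD pairs $s_2,\dots,s_k$ with $v^i_{s_j}=\alpha$ for $i\le j$ and $v^i_{s_j}=0$ for $i>j$,*
- pairwise coupled *if for all $i<j$ there is an OD pair $s_{ij}$ with $v^h_{s_{ij}}\ne0$ exactly for $h\in\{i,j\}$.*

By (R2), the OD pairs $s_j$ and $s_{ij}$ lie outside $B$. Condition (R3) says that, under price caps on $B$, deviating from $y(b)$ loses revenue at a linear rate for the fixed demand $c$. It holds with $c=(1,\dots,1)$ whenever the caps imply $\pi\le y(b)$ in all components.

For the next three lemmas, we fix a chained or pairwise coupled rigid family and an integer $m\ge2$. We set $\tau_j:=m^{j-1}$ and $U:=m^k$. In the chained case, we replace $v^j$ by $\tau_jv^j$ and $y$ by $Uy$. This preserves (R1)–(R3) because $C$ is a cone, and afterwards $v^i_{s_j}=\alpha\tau_i$ for $i\le j$.

Let $X:=m\sum_j\|v^j\|$, and let $H\ge2X$ be an integer. For $z\in\{0,\dots,m-1\}^k$, we define

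$$Z:=\sum_{j=1}^k\tau_jz_j\qquad\text{and}\qquad\pi(z):=Hy+\sum_{j=1}^kz_jv^j=H\cdot y(z/H).$$

Since $z/H\in\Delta$, we have $\pi(z)\in C$. The map $z\mapsto Z$ is a bijection onto $\{0,\dots,U-1\}$.

Let $Q$ be the maximum of $|D|$, $U$, $\|y\|$, $\|c\|$ and all $\|v^j\|$. We use the following conventions.

- We write $\mathrm{poly}$ for a quantity whose absolute value is at most a fixed power of $Q$.
- "For large $H$" means for all $H$ exceeding a fixed power of $Q$.
- We write $\mathrm{const}$ for a quantity that does not depend on $z$.
- Group sizes may be positive rational numbers until the proof of Theorem 10.

We begin with small *side groups*, which produce the mixed terms of $-Z^2$.

▶ **Lemma 7.** *There are rational numbers $T$, $\kappa_j$, $\sigma_j$ and $\rho_j(0),\dots,\rho_j(m-1)$ for $j\in[k]$, all of size $\mathrm{poly}$ and independent of $H$, with the following property. For large $H$, there are groups $(d,w,t)$ of total size at most $T$, each with $d\notin B$, $w\in\mathbb N_{\ge1}$ and $|w-Hy_d|<X$, whose contributions to the objectives at $\pi(z)$ are*

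$$\begin{aligned}\mathsf{rev}_{\rm side}(z)&=\mathrm{const}-Z^2+\sum_j\big(\rho_j(z_j)-H\kappa_jz_j\big),\\ \mathsf{pass}_{\rm side}(z)&=\mathrm{const}-\sum_j\sigma_jz_j+\mathrm{poly}/H .\end{aligned}\tag{1}$$

*In the chained case, these are $m-1$ groups on each $s_j$. In the pairwise coupled case, they are at most $4m\max_h\|v^h\|$ groups on each $s_{ij}$.*

**Proof.** *Chained case.* Let $Z_j:=\sum_{i\le j}\tau_iz_i$. Then $\pi(z)_{s_j}=Hy_{s_j}+\alpha Z_j$ and $\tau_jz_j\le Z_j\le\tau_j(z_j+1)-1$. For each $g\in[m-1]$, we place on $s_j$ a group of size $2\tau_j/\alpha$ with willingness to pay $Hy_{s_j}+\alpha(\tau_jg-1)$. It is attracted by $\pi(z)$ if and only if $g>z_j$. Thus $s_j$ contributes $\frac{2\tau_j}\alpha(m-1-z_j)$ passengers and the revenue

$$\frac{2\tau_j}{\alpha}(m-1-z_j)(Hy_{s_j}+\alpha Z_j)=\mathrm{const}-H\frac{2\tau_jy_{s_j}}\alpha z_j+2\tau_j(m-1)Z_j-2\tau_jz_jZ_j .$$

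In the sum over $j=2,\dots,k$, the terms involving two different digits are $-2\sum_{i<j}\tau_i\tau_jz_iz_j$. These are exactly the mixed terms of $-Z^2$. Collecting the remaining terms digit by digit gives (1).

*Pairwise coupled case.* Fix $s=s_{ij}$ and set

$$R:=(m-1)\big(|v^i_s|+|v^j_s|\big)<X,\qquad\gamma:=\frac{\tau_i\tau_j}{v^i_sv^j_s}.$$

We have $\pi(z)_s=Hy_s+x$ for the integer $x=v^i_sz_i+v^j_sz_j\in[-R,R]$. Define

$$N(x):=R+1-x+\frac{(1-\gamma)x^2}{Hy_s+x}\qquad\text{for }x=-R,\dots,R .$$

The fraction is $\mathrm{poly}/H$, so $N$ is positive and strictly decreasing for large $H$. For each such $x$, we place on $s$ a group with willingness to pay $Hy_s+x$ and size $N(x)-N(x+1)$, where $N(R+1):=0$. These are $2R+1$ groups of total size at most $2R+2$. At the price $Hy_s+x$, they contribute $N(x)$ passengers and the revenue

$$N(x)(Hy_s+x)=(R+1)Hy_s-Hy_sx+(R+1)x-\gamma x^2 .$$

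After substituting $x=v^i_sz_i+v^j_sz_j$, the only mixed term is $-2\tau_i\tau_jz_iz_j$. Summing over all $i<j$ gives (1). ◀

Next, we add large *main groups*. Let

$$\beta_j:=v^j_{a_j},\qquad\nu_j:=\sum_{d\in D\setminus\{a_1,\dots,a_k\}}c_dv^j_d,\qquad A:=\lceil2T\|y\|\rceil+1 .$$

We choose an integer $E\ge2U$ of size $\mathrm{poly}$ so large that, for all $j$,

$$\theta_j:=E\tau_j-\sigma_j\ge1\qquad\text{and}\qquad\eta_j:=\frac{\theta_jy_{a_j}+\kappa_j-A\nu_j}{\beta_j}\ge Ac_{a_j}+1 .$$

None of these numbers depends on $H$. The main groups are as follows.

- Each $d\notin B$ gets one group of size $AHc_d$ with willingness to pay $Hy_d+X$.
- Each $d\in B$ that is not an input gets one group of size $AHc_d$ with willingness to pay $Hy_d$.
- For $g=0,\dots,m-1$, the input $a_j$ gets a group with willingness to pay $Hy_{a_j}+\beta_jg$ and size $N_j(g)-N_j(g+1)$. Here $N_j(m):=0$ and, for $g<m$,

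$$N_j(g):=\frac{H^2y_{a_j}\eta_j+H(\kappa_j-A\nu_j)g+2U\tau_jg-\rho_j(g)}{Hy_{a_j}+\beta_jg}.\tag{2}$$

▶ **Lemma 8.** *For large $H$, all main groups have positive size, and $AHc_{a_j}\le N_j(g)\le\mathrm{poly}\cdot H$ for $g=0,\dots,m-1$. For the side and main groups together, we have*

$$\mathsf{rev}(\pi(z))=\mathrm{const}+2UZ-Z^2,\qquad\mathsf{pass}(\pi(z))=\mathrm{const}-EZ+\varepsilon(z),\tag{3}$$

*where $|\varepsilon(z)|<\frac12$.*

**Proof.** By the definition of $\eta_j$,

$$(H\eta_j-\theta_jg)(Hy_{a_j}+\beta_jg)=H^2y_{a_j}\eta_j+H(\kappa_j-A\nu_j)g-\theta_j\beta_jg^2 .$$

Comparing this with (2) yields

$$N_j(g)=H\eta_j-\theta_jg+\frac{2U\tau_jg-\rho_j(g)+\theta_j\beta_jg^2}{Hy_{a_j}+\beta_jg}=H\eta_j-\theta_jg+\mathrm{poly}/H .$$

The first statement follows from $\theta_j\ge1$ and $\eta_j\ge Ac_{a_j}+1$.

By (R2) and the choice of $X$, every $\pi(z)$ attracts all main groups outside the inputs. These contribute a constant number of passengers and the revenue $\mathrm{const}+AH\sum_j\nu_jz_j$. The input $a_j$ has the price $Hy_{a_j}+\beta_jz_j$. It contributes $N_j(z_j)$ passengers, and its revenue is the numerator of (2) for $g=z_j$. Adding (1) and using $\theta_j+\sigma_j=E\tau_j$ gives (3) with $\varepsilon(z)=\mathrm{poly}/H$. ◀

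Rigidity now shows that the vectors $\pi(z)$ form a finite candidate set.

▶ **Lemma 9.** *For large $H$ and all $\lambda\in(0,1]$, every maximizer of $\Phi_\lambda$ is one of the vectors $\pi(z)$.*

**Proof.** Let $\pi$ be a maximizer. We first show that $\pi$ attracts at least one group on every $d\in B$. Let $\Psi$ be the sum of $t(w+\lambda)$ over all groups, and note that no group can contribute more than its summand to $\Phi_\lambda$.

The vector $\pi(0)=Hy$ attracts all main groups, at prices at most $X$ below their willingness to pay. Their total size is at most $\mathrm{poly}\cdot H$, and the side groups account for at most $T(H\|y\|+X+1)$ of $\Psi$. Hence $\Phi_\lambda(\pi(0))\ge\Psi-\mathrm{poly}\cdot H$. Every $d\in B$ has at least $H$ potential passengers, each willing to pay at least $H$. Losing all of them would give $\Phi_\lambda(\pi)\le\Psi-H^2$, which is not optimal for large $H$.

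We can therefore define $z_j$ as the smallest $g\in\{0,\dots,m-1\}$ with $\pi_{a_j}\le Hy_{a_j}+\beta_jg$, and we have $\pi_d\le\pi(z)_d$ for all $d\in B$. Applying (R3) to $\pi/H$ and $b=z/H$ gives

$$\delta:=\|\pi(z)-\pi\|\le c^\top(\pi(z)-\pi).$$

We compare $\pi$ with $\pi(z)$ separately for the two kinds of groups.

*Main groups.* Every main group attracted by $\pi$ is also attracted by $\pi(z)$. Let $q_d$ be the number of passengers from main groups on $d$ under $\pi(z)$. Outside the inputs, $q_d=AHc_d$. On the inputs, $q_d\ge AHc_d$ and $\pi_d\le\pi(z)_d$. Since prices are non-negative, moving from $\pi(z)$ to $\pi$ lowers the contribution of the main groups to $\Phi_\lambda$ by at least

$$\sum_{d\in D}q_d\big(\pi(z)_d-\pi_d\big)\ge AH\,c^\top(\pi(z)-\pi)\ge AH\delta .$$

*Side groups.* Consider the same move for a side group $(d,w,t)$.

- If the group is not attracted by $\pi$, its contribution does not rise.
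- If it is attracted by both vectors, its contribution rises by at most $t\delta$.
- If it is attracted only by $\pi$, then $\pi_d\le w\le\pi(z)_d-1$ by integrality, so $\delta\ge1$. Its contribution rises by at most $t(w+1)\le2H\|y\|t\delta$.

Altogether, $\Phi_\lambda(\pi(z))-\Phi_\lambda(\pi)\ge(A-2T\|y\|)H\delta\ge H\delta$. Since $\pi$ is a maximizer, $\delta=0$. ◀

▶ **Theorem 10.** *Let $C$ have a rigid family of order $k$, and let $m\ge2$.*

1. *If the family is chained, there is a demand with $|D|+(2k-1)(m-1)$ groups, at most $m$ per OD pair, that has at least $m^k$ extreme supported points.*
2. *If the family is pairwise coupled, there is a demand with at most $|D|+2k^2m\max_j\|v^j\|$ groups that has at least $m^k$ extreme supported points.*

*In both cases the data are integers, and their encoding length is polynomial in $m$ and the encoding length of the family.*

**Proof.** We take the groups constructed above. Given digits $z^*$ with value $Z^*$, we set

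$$\lambda:=2(U-Z^*)/E\in(0,1].\tag{4}$$

By (3),

$$\Phi_\lambda(\pi(z))=\mathrm{const}-(Z-Z^*)^2+\lambda\,\varepsilon(z).$$

We have $|\lambda\varepsilon(z)|<\frac12$, and $(Z-Z^*)^2\ge1$ for $z\ne z^*$. By Lemma 9, $\pi(z^*)$ is therefore the unique maximizer of $\Phi_\lambda$ over $C$. The resulting $m^k$ objective vectors are distinct by (3).

There are $|D|+k(m-1)$ main groups, and Lemma 7 gives the number of side groups. We can choose $H$ of size $\mathrm{poly}$, and $\log Q$ is polynomially bounded. The explicit formulas above then give rational group sizes of polynomial encoding length. Finally, we multiply all sizes by the product of their denominators. This scales both objectives by the same factor and keeps the encoding length polynomial. ◀

The construction applies to every fare strategy that is not covered by Theorem 5.

▶ **Theorem 11** (Dichotomy). *Let $C$ be a fare strategy that is not a lattice. Then, for all sufficiently large $n$, there is a demand with at most $n$ groups and $\Omega(n^2)$ extreme supported points, where the constant depends on $C$. Moreover, there is a demand for which raising $\lambda$ prices out a group that was attracted before.*

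**Proof.** It suffices to find a pairwise coupled rigid family of order 2. Theorem 10 then gives $m^2$ points with $\mathcal O(m)$ groups. Moreover, for $m=2$, raising $\lambda$ according to (4) moves the optimum from $z=(0,1)$ to $z=(1,0)$, which prices out the lowest group on $a_1$.

Write $C=\{\pi:F\pi\le0\}$ with an integer matrix $F$. For $w\in\mathbb R^D_{\ge0}$, consider the feasible and bounded linear program

$$\max\{c^\top\pi:\ F\pi\le0,\ \pi\le w\}.\tag{5}$$

We choose $c\in\mathbb N^D_{\ge1}$ outside the finitely many subspaces spanned by fewer than $|D|$ constraint rows. By a *basis* we mean a set of $|D|$ linearly independent constraints such that $c$ is a non-negative combination of their rows. By the choice of $c$, all coefficients in this combination are positive.

Setting the constraints of a basis to equality gives $\pi=Lw$ for a rational matrix $L$. If $\pi$ satisfies the constraints of the basis, then $c^\top(Lw-\pi)$ is a positive combination of their slacks, and these slacks determine $Lw-\pi$ linearly. Hence there is an integer $\Gamma\ge1$, depending only on the basis, such that all these $\pi$ satisfy

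$$\|Lw-\pi\|\le\Gamma\,c^\top(Lw-\pi).\tag{6}$$

Let $K$ be the rational polyhedral cone of all $w\ge0$ for which $Lw$ is feasible in (5). For $w\in K$, the vector $Lw$ is the unique optimum by (6). Since (5) always has an optimal basis, these finitely many closed cones cover $\mathbb R^D_{\ge0}$. So do the full-dimensional ones among them, and we keep only these. We denote the optimum of (5) by $\varphi(w)$.

*Case 1: For one of the kept bases, a row $s$ of $L$ has non-zero entries in two columns $a_1\neq a_2$.*

Let $B$ be the set of all $d$ for which $\pi_d\le w_d$ belongs to the basis. Then $(Lw)_d=w_d$ for $d\in B$. The columns of $L$ outside $B$ vanish, so $a_1,a_2\in B$.

Let $e_{a_1},e_{a_2}$ be the corresponding unit vectors. Choose a positive integer vector $w^0$ with $w^0\pm e_{a_1},\,w^0\pm e_{a_2}\in K$, and let $\mu$ be a common denominator of the entries of $L$. We set $y:=\mu Lw^0$ and $v^j:=\mu Le_{a_j}$.

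Then (R2) holds, and $y(b)\in C$ for $b\in\Delta$ by the convexity of $K$. For $d\in B$, we have $y_d=\mu w^0_d\ge1$. If $v^j_d\ne0$, then $y\pm v^j\ge0$ implies $y_d\ge1$. This proves (R1). Inequality (6) gives (R3) with the vector $\Gamma c$. The family is pairwise coupled with $s_{12}=s$.

*Case 2: For all kept bases, every row of $L$ has at most one non-zero entry.*

We show that $C$ is then a lattice, contrary to the assumption. The non-zero entries are positive because $Lw\ge0$ in the interior of $K$. Every segment in $\mathbb R^D_{\ge0}$ splits into finitely many pieces that each lie in one cone, so $\varphi$ is non-decreasing.

Since $c>0$, we have $\varphi(\pi)=\pi$ for $\pi\in C$. Thus $\pi\in C$ and $\pi\le w$ imply $\pi\le\varphi(w)$. In other words, $\varphi(w)$ is the greatest element of $C$ below $w$. For $\pi,\pi'\in C$, this gives $\pi\vee\pi'=\varphi(\pi\vee\pi')\in C$.

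Since $C$ is convex, it also follows that each component $\varphi_d$ is concave. A concave function that agrees with a linear function on an open set is bounded above by it. Hence $\varphi(w)\le Lw$ for every kept basis and all $w\ge0$.

Now let $w=\pi\wedge\pi'$, take a kept basis with $w\in K$, and fix $d$. Row $d$ of $L$ has the form $u\mapsto\alpha u_{d'}$ for some $d'$ and $\alpha\ge0$. By symmetry, we may assume $w_{d'}=\pi_{d'}$. Then

$$\varphi_d(w)=\alpha\pi_{d'}=(L\pi)_d\ge\varphi_d(\pi)=\pi_d\ge w_d .$$

As $d$ was arbitrary, $w=\varphi(w)\in C$. So $C$ is a lattice. ◀

## 5 Distance Tariffs

Let each OD pair $d$ have a rational distance $l_d>0$. An *affine distance tariff* charges $\pi_d=f+p\,l_d$ with $f,p\ge0$.

▶ **Corollary 12.** *For affine distance tariffs with at most two different distances, there are at most $n$ extreme supported points. For any fixed set of OD pairs with at least three different distances, the worst-case number is $\Theta(n^2)$. For every $m\ge2$, three OD pairs with distances $1,2,3$ and $m$ groups each can have at least $m^2=n^2/9$ extreme supported points.*

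**Proof.** With one distance, the tariff is flat. With two distances, $C$ is described by equal prices for equal distances together with $\pi_d\le\pi_{d'}$ and $l_d\pi_{d'}\le l_{d'}\pi_d$ for $l_d<l_{d'}$. So Theorem 5 applies.

If there are distances $l<l'<l''$, the maximum of the tariffs $(f,p)=(l',0)$ and $(f,p)=(0,1)$ charges $l',l',l''$ for them. This is not affine, so Theorem 11 gives the lower bound. The upper bound is Lemma 3.

For the distances $1,2,3$, we identify OD pairs with their distances and take

$$B=\{1,3\},\quad a_1=1,\quad a_2=3,\quad y=(2,3,4),\quad v^1=(2,1,0),\quad v^2=(0,1,2).$$

Then $y(b)$ is the tariff with $f=1+3b_1-b_2\ge0$ and $p=1-b_1+b_2\ge0$. An affine tariff that is at most $y(b)$ at the distances 1 and 3 is also at most $y(b)$ at distance 2. So the family is rigid with $c=(1,1,1)$. It is chained with $s_2=2$ and $\alpha=1$, and Theorem 10 applies. ◀

We now allow the price per kilometer to fall as the journey gets longer.

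▶ **Definition 13** (Degressive distance tariff). *A* degressive distance tariff *charges $\pi_d=P(l_d)$ for a concave and non-decreasing function $P\colon\mathbb R_{\ge0}\to\mathbb R_{\ge0}$.*

Concavity only links the prices of neighboring distances, but it can still transmit information along the whole line. A linear piece whose midpoint is held down by a willingness to pay acts like a seesaw: raising one end lowers the other. Two consecutive seesaws pass a price change on, and lifting the midpoint of the second one adds a further digit to it.

▶ **Theorem 14.** *Let $k,m\ge2$. Consider a line with stations $0,1,\dots,4k-3$, edges of length 1, and the OD pairs $(0,l)$ for $l\in[4k-3]$. For degressive distance tariffs, there is a demand with fewer than $2k(m+1)$ groups, at most $m$ per OD pair, that has at least $m^k$ extreme supported points. Its encoding length is polynomial in $k$ and $m$.*

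**Proof.** We identify the OD pair $(0,l)$ with $l$ and give every vector the additional entry 0 at $l=0$. Then $\pi\in C$ if and only if the increments $\pi_l-\pi_{l-1}$ are non-negative and non-increasing in $l$.

We construct a chained rigid family. Let $B$ consist of 1 and all even $l\in[4k-3]$. Let $a_1:=1$, and let $a_j:=4j-4$ and $s_j:=4j-3$ for $j=2,\dots,k$. We define $y$ by

$$y_l-y_{l-1}:=4\big(2k-\lfloor l/2\rfloor\big)\qquad\text{for }l\in[4k-3].$$

With $\bar b_j:=b_1+\dots+b_j$, we define the vectors $v^j$ through $u:=\sum_jb_jv^j$. We set $u_1:=2b_1$ and, for $j=2,\dots,k$,

$$u_{4j-6}:=0,\qquad u_{4j-5}:=-2\bar b_{j-1},\qquad u_{4j-4}:=b_j,\qquad u_{4j-3}:=2\bar b_j .$$

Condition (R2) holds, and the family is chained with $\alpha=2$.

*Condition (R1).* Let $b\in\Delta$. At every even $l$, both $y_l$ and $u_l$ are the average of their two neighbors, so the increment of $y(b)=y+u$ does not change there. At every odd $l<4k-3$, the increment of $y$ drops by 4, and all increments of $y$ are at least 8. The increments of $u$ have the values $2b_1$, $-2\bar b_{j-1}$ and $\bar b_{j-1}+\bar b_j$, which lie in $[-2,2]$. Hence the increments of $y(b)$ are positive and non-increasing. Also, $y_l\ge1$ for all $l\geq1$.

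*Condition (R3).* Let $\pi\in C$ be such that $x:=y(b)-\pi$ is non-negative on $B$. For even $l$, the concavity of $\pi$ and the linearity of $y(b)$ at $l$ give

$$\xi_l:=x_{l-1}+x_{l+1}\ge2x_l\ge0 .$$

Let $c_l:=2$ for odd $l<4k-3$ and $c_l:=1$ otherwise. Then

$$c^\top x=x_1+\sum_{l\text{ even}}(\xi_l+x_l),$$

and all terms on the right are non-negative. Thus $|x_l|\le c^\top x$ for even $l$. For odd $l$, induction with $x_{l+2}=\xi_{l+1}-x_l$ gives $|x_l|\le x_1+\xi_2+\xi_4+\dots+\xi_{l-1}\le c^\top x$.

Theorem 10 now yields the demand, which has $4k-3+(2k-1)(m-1)<2k(m+1)$ groups. ◀

▶ **Corollary 15.** *For degressive distance tariffs and $n\ge20$, the maximum number of extreme supported points over all instances with at most $n$ groups lies between $4^{\lfloor n/10\rfloor}$ and $2^n$. The lower bound holds with at most four groups per OD pair. Even with at most two groups per OD pair, the number of extreme supported points is not bounded by a polynomial in the encoding length.*

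**Proof.** Apply Theorem 14 with $m=4$ and $k=\lfloor n/10\rfloor$, and use Lemma 3. For the last statement, take $m=2$. ◀

By (4), a growing subsidy makes $Z$ count down from $m^k-1$ to 0 in these instances. The optimal fare for the shortest journey therefore *increases* at least $m^{k-1}-1$ times along the way.

## 6 Zone Tariffs

We assume that the stations are already partitioned into zones, so only the prices have to be chosen.

▶ **Definition 16** (Zone tariffs, cf. [13, 16]). *A* counting zone tariff *charges $P(x)$ for a path that crosses $x$ zone borders, where $P\colon\mathbb N_0\to\mathbb R_{\ge0}$. It is* subadditive *if $P(x+x')\le P(x)+P(x')$ for all $x,x'$. A* cumulative zone tariff *assigns a non-negative price to each zone and charges the sum over the zones visited.*

If $P$ is non-decreasing, passengers gain nothing from buying a ticket for a longer journey. If $P$ is subadditive, they gain nothing from splitting their ticket [15, 9]. These two requirements have very different effects on our problem.

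▶ **Theorem 17.** *Consider counting zone tariffs with given zones.*

1. *If $P$ is unrestricted or only required to be non-decreasing, there are at most $n$ extreme supported points.*
2. *If $P$ is required to be non-decreasing and subadditive, then for every $k\ge2$ there is an instance on a line with at most $12k^3$ zones, at most $5k^2$ groups and at least $2^k$ extreme supported points. Its encoding length is polynomial in $k$.*

**Proof.** The minimum and the maximum of two non-decreasing functions are non-decreasing, so the first claim follows from Theorem 5.

For the second claim, note that a non-decreasing subadditive function on $\{0,\dots,x_{\max}\}$ keeps both properties when it is continued as a constant. So $C$ is a projection of a rational polyhedral cone and hence a fare strategy.

We take a line with stations $0,1,\dots,12k^3-1$, each forming its own zone, and identify the OD pair $(0,x)$ with $x$. Let

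$$a_j:=3k^3+2kj^2+j\qquad\text{for }j\in[k].$$

A sum $a_i+a_j$ determines $i+j\in\{2,\dots,2k\}$ through its residue modulo $2k$. It then determines $i^2+j^2$ and hence $\{i,j\}$. So the sums with $i\le j$ are distinct, and all of them exceed $6k^3>a_k$. Let $B:=\{a_1,\dots,a_k\}$, and let $D$ consist of $B$ and all $s_{ij}:=a_i+a_j$ with $i<j$.

For $b\in\Delta$, we define $P_b(x):=3x+h_b(x)$, where

$$h_b(a_j):=2+b_j,\qquad h_b(s_{ij}):=4+b_i+b_j,\qquad h_b(x):=3\ \text{ for all other }x\in\mathbb N_0 .$$

Since $h_b$ takes values in $[2,5]$, the function $P_b$ is non-decreasing. It is also subadditive:

- If $x$ and $x'$ are not both in $B$, then $h_b(x)+h_b(x')\ge5\ge h_b(x+x')$.
- If they are distinct elements of $B$, then $h_b(x)+h_b(x')=h_b(x+x')$.
- If $x=x'\in B$, then $h_b(2x)=3\le2h_b(x)$.

Let $y(b)$ be the restriction of $P_b$ to $D$. This family satisfies (R1) and (R2), is pairwise coupled, and has $\|v^j\|=1$. If $\pi\in C$ is at most $y(b)$ on $B$, then subadditivity gives $\pi_{s_{ij}}\le\pi_{a_i}+\pi_{a_j}\le y(b)_{s_{ij}}$. So (R3) holds with $c=(1,\dots,1)$. Theorem 10 with $m=2$ yields $2^k$ points with at most $k(k+1)/2+4k^2\le5k^2$ groups. ◀

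For cumulative pricing, the extreme supported points alone reach the order of the general upper bound, in every dimension.

▶ **Theorem 18.** *For cumulative zone tariffs with $k\ge2$ given zones and at most $n$ groups, where $n\ge4k-2$, the worst-case number of extreme supported points lies between $\lfloor n/(2k-1)\rfloor^k$ and $\sum_{i=0}^k\binom ni$. For fixed $k$, it is $\Theta(n^k)$. The lower bound holds on a line.*

**Proof.** The upper bound is Lemma 3, as $\dim C\le k$.

For the lower bound, take a line with $k$ consecutive zones of two stations each. Let $a_j$ be a journey within zone $j$. For $j\ge2$, let $s_j$ be a journey from zone 1 to zone $j$. Let $v^j$ be the indicator vector of the journeys that visit zone $j$, and set $y:=\sum_jv^j$ and $B:=\{a_1,\dots,a_k\}$.

Then $y(b)$ is the tariff with zone prices $1+b_j$. The caps on $B$ bound all zone prices and hence all fares. So the family is rigid with $c=(1,\dots,1)$, and it is chained with $\alpha=1$. Theorem 10 gives $m^k$ points with $(2k-1)m$ groups, and we take $m=\lfloor n/(2k-1)\rfloor$. ◀

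## 7 Discussion and Outlook

We have shown that a polyhedral fare strategy has linearly many extreme supported points in the worst case exactly if it is a lattice. Otherwise the number is at least quadratic. Hence listing the optimal affine distance tariffs for all subsidies takes quadratic time in the worst case, even with three OD pairs. For degressive distance tariffs, and for counting zone tariffs with non-decreasing subadditive prices, no algorithm can list them in time polynomial in the input. For the zone tariffs, this obstacle arises before any zones have to be designed.

These are worst-case statements about exact solutions. The exponential instances have exponentially many potential passengers. This is unavoidable, because different non-dominated points have different integer numbers of passengers. The tariffs we construct also differ only by small relative amounts, so our results do not rule out short lists of approximately optimal tariffs.

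Some gaps remain. For degressive tariffs, the base of the exponential lies between $2^{1/5}$ and 2. For subadditive counting zone tariffs, we do not know whether $2^{\Omega(n)}$ extreme supported points are possible. Finally, Theorem 11 excludes growth rates strictly between $n$ and $n^2$, and every positive integer exponent occurs by Section 3 and Theorem 18. It would be interesting to know whether the worst case for every fixed fare strategy is $\Theta(n^r)$ for an integer $r$.
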